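# Hidden Complex and Quaternionic Structure in Quadratic Problems with Strong Duality

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider linear spaces of real symmetric $N\times N$ matrices, containing a positive definite matrix, such that every strictly feasible quadratic problem with $m$ constraints and Hessians in the space has zero duality gap. For $m=2$, complex problems written in real variables provide such a space. We prove a converse. After fixing at most $N-m+1$ parameters, every such space consists of Hessians of real, complex and quaternionic matrix programs, together with a block that is positive semidefinite whenever the others are. This yields an exact formula, for all $N\ge m$, for the largest dimension of such a space in terms of sums of squares identities. We evaluate the formula in closed form for $m=2$, and for $m\ge3$ when $N\ge 8M^2$, where $M=4\lceil m/4\rceil$. We also find all the largest spaces, for even $N\ge8$ in the first case and for $N\equiv m \pmod M$ in the second. They are restrictions of complex or quaternionic spaces to subspaces of codimension at most three, with one exception: for five constraints there is a strictly larger space, and it is unique up to a change of variables.

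## 1 Introduction

In this paper we study families of real quadratic problems

$$(QP_m)\qquad \min_{x\in\mathbb R^N}\{f_0(x): f_1(x)\le0,\dots,f_m(x)\le0\},\tag{1}$$

where $f_j(x)=x^TA_jx+2b_j^Tx+c_j$ and $N\ge m$, together with their Lagrangian duals

$$(D_m)\qquad \max_{\alpha\ge0}\ \min_{x}\Big\{f_0(x)+\sum_{j=1}^m\alpha_jf_j(x)\Big\}.\tag{2}$$

A *Hessian space* is a linear space $L$ of symmetric $N\times N$ matrices that contains a positive definite matrix, so that a trust region constraint is available. We call $L$ *$m$-exact* if $\mathrm{val}(QP_m)=\mathrm{val}(D_m)$ for every strictly feasible problem with $A_0,\dots,A_m\in L$. The linear and constant terms are unrestricted.

By the S-lemma, every Hessian space is 1-exact. With two constraints a gap can occur. Beck and Eldar [5], building on Fradkov and Yakubovich [7], proved that there is no gap for *complex* problems; see also [10]. They note that a complex problem is a real problem whose Hessians have the form

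$$\begin{pmatrix}\Re A&-\Im A\\ \Im A&\Re A\end{pmatrix},\qquad A=A^*.\tag{3}$$

Thus a space containing about half of all the parameters is 2-exact. This raises a converse question: *if a family of real problems has strong duality, must it be a family of complex problems in disguise?* One may also ask what replaces the complex numbers when $m>2$.

Several exact spaces are known. The Hessians $I_m\otimes A$ of quadratic matrix programs give strong duality for $m$ constraints [3], and complex matrix programs are treated in [4]. Wang and Kılınç-Karzan strengthened the real result to a description of convex hulls [16, 17]. Quaternionic problems allow four constraints [9]; see [6] for a Jordan algebraic approach. There are also necessary and sufficient conditions for individual problems, for strong duality when $m=2$ [2] and, under a geometric assumption, for convex hull exactness [17]. These results do not say which spaces are exact, or how large they can be.

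As we shall see, exactness is a condition on the multiplicity of the smallest eigenvalue. Friedland and Loewy [8] found the dimension that forces *some* nonzero matrix of a space to have a multiple extreme eigenvalue, whereas we need this for *every* matrix. For small spaces such degeneracy need not come from a symmetry, as Laffey's counterexample to Kippenhahn's conjecture shows [13].

Section 2 gives the multiplicity criterion and a construction of exact spaces. In Section 3 we prove the converse described in the abstract. For $m=2$ it says that complex Hermitian matrices account for all but $N-1$ parameters of any exact space. In Section 4 we compute the largest dimension $d_m(N)$ of an $m$-exact space. The general formula involves the numbers in Hurwitz's problem on sums of squares, which are not all known, and we show that this dependence is unavoidable. We evaluate the formula when $m=2$ or $N\ge8M^2$. For example, if $m\ge3$ and $N=m+Mn\ge8M^2$, then

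$$d_m(N)=\begin{cases}2n^2+3n+1,& m\ne5,\\ 2n^2+7n+1,&m=5.\end{cases}$$

Section 5 finds all spaces attaining these values, and shows that (3) is the only largest 2-exact space for even $N\ge8$, up to a change of variables. Auxiliary results are collected in two appendices.

**Notation:** We write min and max without implying attainment, and val(P) for the optimal value of (P). A *scalar* matrix is a real multiple of $I$. The spaces $L$ and $gLg^T$, with $g$ invertible, are *congruent*. For $\delta\in\{1,2,4\}$ dividing $k$, we identify $\mathbb R^k$ with $\mathbb R^k$, $\mathbb C^{k/2}$ or $\mathbb H^{k/4}$ respectively, and denote by $D=D_{\delta,k}\subset\mathbb R^{k\times k}$ the algebra of left multiplications by elements of $\mathbb R$, $\mathbb C$ or $\mathbb H$. For a space $U$ of matrices, $U^q$ is the space of block columns with $q$ entries in $U$.

The *matrix programming space* $\mathcal H_q(\delta,k)$ consists of the symmetric $qk\times qk$ matrices with blocks in $D_{\delta,k}$. Its dimension is

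$$h_\delta(q)=q+\delta q(q-1)/2.$$

The space (3) is $\mathcal H_{N/2}(2,2)$, up to the order of the coordinates. By the spectral theorem over $D$, each $C\in\mathcal H_q(\delta,k)$ can be written as

$$C=\sum_{i=1}^q\lambda_iu_iu_i^T,\qquad u_i\in D^q,\quad u_i^Tu_i=I,\quad u_i^Tu_j=0\ \ (i\neq j).\tag{4}$$

In particular, all its eigenvalue multiplicities are divisible by $k$.

## 2 Strong Duality for a Space of Hessians

In this section we express exactness in terms of matrices alone, and use the result to construct exact spaces.

### 2.1 The corank criterion

Let $\partial L$ be the set of singular positive semidefinite matrices in $L$, and put

$$\mu(L)=\min\{\dim\ker A: A\in\partial L\}.$$

Both $\mu(L)$ and exactness are invariant under congruence. If $I\in L$, then $\mu(L)$ is the least multiplicity of the smallest eigenvalue of a matrix in $L$. The following criterion is a version for spaces of the kernel condition of [5]. Its sufficiency part is a dimension count of the kind used in [12, 17].

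**Theorem 2.1.** *A Hessian space $L$ is $m$-exact if and only if $\mu(L)\ge m$.*

**Proof:** We may assume that $I\in L$. Suppose that $A\in\partial L$ has a kernel with orthonormal basis $e_1,\dots,e_k$, where $k<m$. Consider the strictly feasible problem

$$\min\Big\{x^TAx+\sum_ie_i^Tx+(1-\|x\|^2):\ \|x\|^2\le1,\ e_i^Tx\ge0\ (i\le k)\Big\},$$

with a constraint repeated if necessary. The three terms of the objective are nonnegative on the compact feasible set and cannot vanish together, so the value is positive. Every Lagrangian has average zero over the points $\pm e_1$, so the dual value is at most zero. Hence $L$ is not $m$-exact.

Now let $\mu(L)\ge m$. Let $\mathcal Y$ be the compact set of unit vectors that lie in some $m$-dimensional subspace on which every form of $L$ is scalar. The concave function $\lambda_{\min}$ is differentiable on a dense subset of $L$. At a point $A$ of this subset, all unit vectors $y$ in the lowest eigenspace give the same supergradient $X\mapsto y^TXy$, so they belong to $\mathcal Y$. By continuity,

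$$\min_{y\in\mathcal Y}y^TAy=\lambda_{\min}(A)\qquad(A\in L).$$

The functionals $A\mapsto y^TAy$, $y\in\mathcal Y$, form a compact set and equal 1 at $I$, so they generate a closed convex cone. By separation, this cone contains $A\mapsto\mathrm{Tr}(AZ)$ for every $Z\succeq0$.

Let $Y$ be an $m$-dimensional subspace on which the form of $A_j$ is $a_j\|\cdot\|^2$ for each $j$. We claim that for all $x$ and $\rho>0$ there is $w\in Y$ such that

$$f_j(x+w)\le f_j(x)+\rho a_j,\qquad j=0,\dots,m.\tag{5}$$

Consider the $m+1$ homogeneous inequalities $2(A_jx+b_j)^Tu+a_j\sigma\le0$ in $(u,\sigma)\in Y\times\mathbb R$. If their square coefficient matrix is singular, take a nonzero kernel vector with $\sigma\le0$. Otherwise the solution set has nonempty interior, and we take a solution with $u\ne0$. If $u=0$, then all $a_j$ vanish and $w=0$ satisfies (5). If $u\neq0$, take $w=tu$, where $t>0$ solves $t^2\|u\|^2-\rho=t\sigma$. This proves the claim.

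Applying (5) repeatedly, we obtain

$$\{(f_j(x))_j:x\in\mathbb R^N\}+\mathbb R^{m+1}_+=\{(f_j(x)+\mathrm{Tr}(A_jZ))_j:x\in\mathbb R^N,\ Z\succeq0\}+\mathbb R^{m+1}_+.$$

The right side is convex, since $(x,Z+xx^T)$ ranges over a convex set. If $\mathrm{val}(QP_m)$ is finite, the usual separation argument and strict feasibility give multipliers attaining this value. If it is $-\infty$, weak duality suffices. □

### 2.2 A family of exact spaces

A real matrix $B$ is *conformal* if $B^TB$ is scalar. A nonzero conformal matrix is injective. For $k\ge m$ and $\delta\mid k$, define

$$\nu_\delta(m,k)=\max\{\dim_{\mathbb R} U:\ U\text{ is a linear space of conformal }k\times m\text{ matrices},\ D_{\delta,k}U\subset U\}.$$

Evaluation at a fixed nonzero vector is injective on $U$. Hence $\delta\le\nu_\delta(m,k)\le k$, and $\nu_\delta(m,k)$ is nonincreasing in $m$. The number $\nu_1(m,k)$ is the largest $r$ for which there is an identity

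$$(x_1^2+\dots+x_r^2)(y_1^2+\dots+y_m^2)=z_1^2+\dots+z_k^2$$

with real bilinear forms $z_i(x,y)$. Determining it is Hurwitz's problem [15].

**Lemma 2.1.** *For finitely many $i$, let $k_i\ge m$, and let $U_i$ be a space of conformal $k_i\times m$ matrices invariant under $D_{\delta_i,k_i}$. Then*

$$L=\left\{\begin{pmatrix}C&B\\B^T&\tau I_m\end{pmatrix}:\ C\in\bigoplus_i\mathcal H_{q_i}(\delta_i,k_i),\ B\in\bigoplus_iU_i^{q_i},\ \tau\in\mathbb R\right\}\tag{6}$$

*is $m$-exact.*

**Proof:** Take a matrix in $\partial L$. If $C$ is singular, the kernel contains $\ker C\times\{0\}$, which has dimension at least $m$. Otherwise expand each summand of $C^{-1}$ as in (4). Each product $u^TB$ lies in some $U_i$, so $B^TC^{-1}B$ is scalar. The Schur complement $\tau I-B^TC^{-1}B$ is then scalar and singular, so it vanishes and the corank is $m$. □

**Example 2.1.** For $e=(\rho,\omega)\in\mathbb R\times\mathbb H=\mathbb R^5$, put

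$$Q(e)=\begin{pmatrix}\rho&\omega\\ \bar\omega&-\rho\end{pmatrix},\qquad Q(e)Q(e)^*=\|e\|^2I.$$

This is a classical quaternionic Hurwitz–Radon family; see [1]. The maps $e\mapsto xQ(e)$, with $x$ a row vector in $\mathbb H^2$, form an 8-dimensional space of conformal $8\times5$ matrices that is invariant under $D_{4,8}$. Thus $\nu_4(5,8)=8$. With the single summand $\mathcal H_n(4,8)$, formula (6) gives a 5-exact space $\mathcal E_n$ of dimension $2n^2+7n+1$ in $8n+5$ variables.

## 3 The Structure of Exact Spaces

In this section we show that the ingredients of (6) are present in every exact space.

### 3.1 Regular faces

For a positive semidefinite $A\in L$, we call

$$L_A=\{X\in L: X\ker A=0\}$$

a *face* of $L$. It is the span of the smallest face containing $A$ of the cone $\{X\in L:X\succeq0\}$.

A matrix $A\in\partial L$ is *regular* if $\dim\ker A'$ and $\dim L_{A'}$ are constant for $A'\in\partial L$ near $A$. Regular matrices form an open dense subset of $\partial L$. Indeed, in any nonempty open subset, the matrices of least corank form an open set. On that set the kernel varies continuously, so $\dim L_A$ is upper semicontinuous, and any point where it is least is regular.

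Part (ii) of the next lemma is the key step. It is a matrix form of the classical fact that a tangent hyperplane at a general point of a projective variety is tangent along a linear space. Its conclusion resembles the axioms for matrix realizations of homogeneous cones [11].

**Lemma 3.1.** *Let $A\in\partial L$ be regular, and let $G\in L$ be positive definite. Choose a basis in which $A=\mathrm{diag}(I,0)$ and $G=\mathrm{diag}(G_0,I)$. Write the matrices of $L$ as $X=\begin{pmatrix}C&B\\B^T&T\end{pmatrix}$. Let $V$ be the space of all blocks $B$, and let $L'=\{C:\mathrm{diag}(C,0)\in L\}$. Then*

*(i) every block $T$ is scalar, every $B\in V$ is conformal, and $\dim L=1+\dim V+\dim L'$;*

*(ii) $CB\in V$ for all $C\in L'$ and $B\in V$;*

*(iii) if $A\ne0$, then $L'$ is a Hessian space with $\mu(L')\ge\mu(L)$.*

**Proof:** For $X\in L$ near zero, let $\lambda(X)$ be the smallest eigenvalue of $G^{-1}(A+X)$, and put

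$$A(X)=A+X-\lambda(X)G\in\partial L.$$

This eigenvalue has constant multiplicity, so it is smooth in $X$. The upper left block of $A(X)$ is $P=I+O(\|X\|)$. Since $A(X)$ has the same rank as $A$,

$$T-\lambda(X)I=B^TP^{-1}B,\qquad \ker A(X)=\mathrm{range}\begin{pmatrix}-P^{-1}B\\ I\end{pmatrix}.\tag{7}$$

(i) Replace $X$ by $tX$ in the first identity, divide by $t$, and let $t\to0$. This shows that $T$ is scalar. The right side of the identity is therefore scalar too, and dividing by $t^2$ shows that $B^TB$ is scalar. The dimension formula follows by subtracting multiples of $G$.

(ii) Fix $X$ with off-diagonal block $B$, and let $C_0\in L'$. The faces $L_{A(tX)}$ are the kernels of a smooth family of linear maps of constant rank. Hence there is a smooth curve $Y(t)\in L_{A(tX)}$ with $Y(0)=\mathrm{diag}(C_0,0)$. By (7),

$$Y(t)\begin{pmatrix}-tB+O(t^2)\\ I\end{pmatrix}=0.$$

Differentiating at zero shows that $C_0B$ is the off-diagonal block of $Y'(0)\in L$.

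(iii) We have $I\in L'$. Let $C\in\partial L'$, $\varepsilon>0$ and $\lambda_\varepsilon=\lambda_{\min}(C+\varepsilon G_0)$. Then

$$\mathrm{diag}(C,0)+\varepsilon G-\lambda_\varepsilon A=\mathrm{diag}(C+\varepsilon G_0-\lambda_\varepsilon I,\ \varepsilon I)\in\partial L.$$

Its first block has corank at least $\mu(L)$ and tends to $C$ as $\varepsilon\to0$. So $C$ has corank at least $\mu(L)$. □

### 3.2 The normal form

**Theorem 3.1 (Structure of exact spaces).** *Let $L$ be $m$-exact. Then $L$ has a face $L_0$ of codimension at most $N-m+1$ that is congruent to*

$$\{\mathrm{diag}(H,\varphi(H),0):H\in\mathcal M\},\qquad \mathcal M\subset\bigoplus_i\mathcal H_{q_i}(\delta_i,k_i),\quad k_i\ge m.\tag{8}$$

*Here $\mathcal M$ is a linear subspace, and $\varphi$ is a linear map on $\mathcal M$ such that $H\succeq0$ implies $\varphi(H)\succeq0$. Blocks may be absent. More precisely, for some integer $p\ge1$,*

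$$pm+\sum_iq_ik_i\le N,\qquad \dim L-\dim L_0\le p+\sum_iq_i\,\nu_{\delta_i}(m,k_i).\tag{9}$$

**Proof:** We pass to smaller and smaller faces. At each stage the matrices of the current face have the form $\mathrm{diag}(H,K,0)$, where $H$ lies in a sum of matrix programming spaces with $k_i\ge m$, and the matrices $\mathrm{diag}(H,K)$ form a Hessian space with $\mu\ge m$. Initially the face is $L$ and only the block $K$ is present.

If $K$ is absent, or if $H\succeq0$ always implies $K\succeq0$, we stop. In that case $H=0$ implies $\pm K\succeq0$, so $K$ is a linear function of $H$ and we have (8).

Otherwise some matrix has $H\succ0$ and $K\not\succeq0$. This is always so at the first stage. On the segment joining it to a positive definite matrix there is a singular positive semidefinite matrix with $H\succ0$. By density there is a regular one, say $A$. Its kernel $E$ has dimension at least $m$ and lies in the coordinates of $K$.

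Apply Lemma 3.1 to $A$. Since all the matrices are block diagonal, the basis can be chosen separately for the two blocks, and we undo the change of basis in the block $H$ afterwards. The coordinates of $K$ split as $R\oplus E$, and the elements of $V$ map $E$ into $R$. Let $F\subset R$ be the span of their ranges.

By Lemma 3.1(ii), $F$ is invariant under the matrices of the new face. They are symmetric, so its orthogonal complement in $R$ is invariant too. That complement will carry the new block $K$, while $E$ joins the zero block.

The restrictions to $F$ of the matrices of the new face generate an algebra $\mathcal A$ that contains $I$, is closed under transposition, and satisfies $\mathcal AV\subset V$. By Theorem B.1, in a suitable orthonormal basis $\mathcal A$ is a direct sum of full $q_i\times q_i$ matrix algebras over $D_{\delta_i,k_i}$. Its symmetric part is $\bigoplus\mathcal H_{q_i}(\delta_i,k_i)$. Multiplying $V$ by the block matrix units of $\mathcal A$, we find that

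$$V=\bigoplus_iU_i^{q_i},$$

where $U_i$ is a space of conformal maps $E\to\mathbb R^{k_i}$ invariant under $D_{\delta_i,k_i}$. Each $U_i$ is nonzero by the definition of $F$. Hence $k_i\ge\dim E\ge m$ and $\dim U_i\le\nu_{\delta_i}(m,k_i)$. We add these summands to the block $H$.

By Lemma 3.1(iii), the new face has the required form. The step lowers the dimension by $1+\sum q_i\dim U_i$ and enlarges the zero block by at least $m$. The process therefore stops after some number $p\ge1$ of steps, and (9) holds. Since $\nu_\delta(m,k)\le k$, the codimension is at most $p+N-pm\le N-m+1$. □

**Corollary 3.1.** *Every 2-exact space has a face of codimension at most $N-1$ of the form (8), up to congruence, in which $\mathcal M$ consists of complex Hermitian matrices written as in (3).*

**Proof:** If $k_i$ is even, right multiplication by the imaginary unit is an orthogonal complex structure commuting with $\mathcal H_{q_i}(\delta_i,k_i)$. If $k_i$ is odd, the summand consists of $k_i\ge3$ copies of a real symmetric matrix. Move one copy into $\varphi(H)$. □

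**Remark:** The codimension bound is attained for $m=3$, and cannot be lowered by more than one for $m=2$. Let $b:\mathbb R^3\to\mathbb H$ be the inclusion of the imaginary quaternions, let $N=4q+3$, and take

$$L=\left\{\begin{pmatrix}\sigma I&B\\B^T&\tau I_3\end{pmatrix}:B\in(D_{4,4}b)^q,\ \sigma,\tau\in\mathbb R\right\}.$$

This is a 3-exact space of dimension $N-1$. Its positive semidefinite cone is a Lorentz cone, so every proper face has codimension at least $N-2$. If $L$ itself had the form (8) with $k_i\ge2$, some $J\ne0$ would satisfy $XJ+J^TX=0$ for all $X\in L$. Taking $B=0$ shows that $J=\mathrm{diag}(J_1,J_2)$ is skew-symmetric, and then $J_1B=BJ_2$ for all $B$. So $J_2$ commutes with all products $B_1^TB_2$. These include every skew-symmetric $3\times3$ matrix, so $J_2=0$, and hence $J_1=0$.

## 4 The Largest Exact Spaces

We now combine Lemma 2.1 and Theorem 3.1 to compute $d_m(N)$.

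### 4.1 A formula for all $m$ and $N$

An *item* is a triple $(\delta,k,q)$ with $\delta\in\{1,2,4\}$, $\delta\mid k$, $k\ge m$ and $q\ge1$. Its *weight* is $qk$, and its *value* is

$$v(\delta,k,q)=h_\delta(q)+q\,\nu_\delta(m,k).$$

**Theorem 4.1.** *For all $N\ge m\ge1$,*

$$d_m(N)=1+\max\Big\{\sum_iv(\delta_i,k_i,q_i):\ \sum_iq_ik_i\le N-m\Big\},\tag{10}$$

*where the maximum is over finite, possibly empty, lists of items.*

**Proof:** Given a list, Lemma 2.1 provides an $m$-exact space of dimension $1+\sum v$ in at most $N$ variables. On any unused coordinates, append the block $\mathrm{Tr}(X)I$ to each matrix $X$. This preserves the dimension and the inequality $\mu\ge m$.

Conversely, (8) and (9) give $\dim L\le p+\sum v$ for the items of Theorem 3.1. Add $p-1$ copies of the item $(1,m,1)$, whose value is at least 2. The enlarged list has weight at most $N-m$, so $\dim L+(p-1)$ is at most the right side of (10). □

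If $2m\le N<3m$, at most one item fits, and it has $q=1$. Therefore

$$d_m(N)=2+\nu_1(m,N-m)\qquad(2m\le N<3m).$$

So any evaluation of $d_m(N)$ for all arguments must solve these cases of Hurwitz's problem.

### 4.2 Solving the knapsack problem

**Theorem 4.2.** *(i) For all $N\ge2$, $d_2(N)=\lfloor N/2\rfloor^2$.*

*(ii) Let $m\ge3$, $M=4\lceil m/4\rceil$ and $N\ge8M^2$. Write $N=m+Mn+s$ with $0\le s<M$. Then*

$$d_m(N)=2n^2+(\kappa-1)n+1+\epsilon,$$

*where $\kappa=8$ for $m=5$ and $\kappa=4$ otherwise, and*

$$\epsilon=\begin{cases}0,&s<m,\\ s-m+2,&s\ge m,\ m\equiv1\pmod 4,\\ 3,&s\ge m,\ m\equiv2\pmod 4,\\ 2,&s\ge m,\ m\equiv3\pmod 4.\end{cases}$$

**Proof:** (i) For an item put $t=\lfloor k/2\rfloor$. Then $\delta\le2t^2$, and $\nu_\delta(2,k)\le2t$ by Lemma A.2. Hence

$$v\le q+t^2q(q-1)+2tq\le(tq)^2+2tq,$$

and

$$1+\sum v\le\Big(1+\sum t_iq_i\Big)^2\le\lfloor N/2\rfloor^2.$$

The item $(2,2,\lfloor N/2\rfloor-1)$ attains this bound; for $N\le3$ use the empty list. If $N=2+2n$ with $n\ge2$, equality forces the list to consist of the single item $(2,2,n)$.

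(ii) We have $n\ge8M-1$. Also $\nu_4(m,M)=\kappa$, by Example 2.1 and Lemma A.1, since $M<3m/2$ unless $m=5$. Call $x=qk/M$ the *size* of an item, and put $\theta=\delta M^2/(4k^2)$. Since $k\ge3$,

$$v\le\tfrac12\delta q^2+\tfrac12q+qk\le2\theta x^2+\tfrac76Mx.\tag{11}$$

Call an item *principal* if $\delta=4$ and either $k=M$ or $k<3m/2$. A principal item has $\theta\le1$ and, by Lemma A.1, $v\le2q^2+(\kappa-1)q$. Every other item has $\theta\le8/9$:

- If $\delta=1$, then $M/k\le M/m\le8/5$.
- If $\delta=2$, then $k\ge\max(4,M-2)$, so $M/k\le4/3$.
- If $\delta=4$, then $k\ge M+4$ and $k\ge3m/2$. These give $M/k\le4/5$ for $M\le16$ and for $M\ge20$ respectively.

Consider an optimal list, with total value $S$. Its total size is at most $X=(N-m)/M\in[n,n+1)$. Comparison with the item $(4,M,n)$ gives

$$S\ge2n^2+(\kappa-1)n>2X(X-1).\tag{12}$$

Let $x_1$ be the largest size in the list, and put $y=X-x_1$. By (11), $S\le2x_1X+\frac76MX$. Together with (12), this gives $y<1+\frac7{12}M\le M$. The remaining items therefore have total value at most

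$$2y^2+\tfrac76My\le4My.\tag{13}$$

Suppose that the largest item is not principal. Since $x_1\ge y$,

$$S\le\tfrac{16}9x_1^2+2y^2+\tfrac76MX\le\tfrac{16}9X^2+\tfrac76MX.$$

Then (12) gives $X<9+\frac{21}4M$. This contradicts $X\ge8M-1$ and $M\ge4$.

So the largest item is a principal item $(4,k,q)$, with $q\le n$ and $x_1\ge q$. If $q<n$, then $y<2(n-q)$, and by (13) the other items contribute at most $8M(n-q)$. But the largest item falls short of $2n^2+(\kappa-1)n$ by more than $2n(n-q)$, which contradicts (12). Hence $q=n$, and $k=M$ because $(M+4)n>Mn+s$.

We have shown that every optimal list contains $(4,M,n)$. The remaining capacity is $s<2m$. Nothing fits if $s<m$. Otherwise one item with $q=1$ fits, and its best value is $1+\nu_1(m,s)$. This equals $\epsilon$ by Lemma A.2. □

**Example 4.1.** Take five constraints and $N=517$, so that $n=64$. Real matrix programs give the space $\mathcal H_{103}(1,5)$, of dimension 5356. Restricting the quaternionic space $\mathcal H_{65}(4,8)$ to a subspace of codimension three gives dimension 8385. The maximum is 8641, and it is attained by $\mathcal E_{64}$.

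## 5 Classification of the Largest Spaces

In this section $N=m+Mn$, and one of the following holds:

- $m=2$, $M=2$, $\delta=2$ and $N\ge8$;
- $m\ge3$, $M=4\lceil m/4\rceil$, $\delta=4$ and $N\ge8M^2$.

We abbreviate $D=D_{\delta,M}$, $\mathcal H_r=\mathcal H_r(\delta,M)$ and $h=h_\delta$. We put $a=2$ if $m=5$ and $a=1$ otherwise, so that $d_m(N)=h(n)+\delta an+1$.

**Theorem 5.1.** *Under these assumptions, the $m$-exact spaces of dimension $d_m(N)$ are, up to congruence, the following.*

1. *For $m\ne5$, the restrictions of the forms of $\mathcal H_{n+1}$ to an arbitrary subspace of codimension $M-m$.*
2. *For $m=5$, the space $\mathcal E_n$.*

*In particular, the largest space is unique up to congruence when $m=2$, $m=5$ or $4\mid m$.*

The proof shows that every regular face is a copy of $\mathcal H_n$, and then glues these copies together.

### 5.1 Frames

A *frame* of rank $r$ is a set $\mathcal U=gD^r\subset\mathbb R^{N\times M}$, where $g$ is an $N\times Mr$ matrix with independent columns. It is a right vector space over $D$, and its $D$-subspaces are frames. We use the word rank for dimension over $D$. The frame *generates* the space

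$$\mathcal S(\mathcal U)=\mathrm{span}\{uu^T:u\in\mathcal U\}=g\mathcal H_rg^T.$$

For a subspace $E\subset\mathbb R^N$, put $\mathcal U(E)=\{u\in\mathcal U:u^TE=0\}$. By (4),

$$\mathcal S(\mathcal U(E))=\{X\in\mathcal S(\mathcal U):XE=0\}.\tag{14}$$

If $o$ is orthogonal and $oDo^T=D$, then $\mathcal Uo$ is a frame generating the same space. We call it a *rotation* of $\mathcal U$.

**Lemma 5.1.** *Two frames of rank $r\ge2$ that generate the same space are rotations of each other. If they also share a nonzero element, they are equal.*

**Proof:** We may assume that the first frame is $D^r$. Let $u_1,\dots,u_r$ be a basis of the second. Since $u_iu_i^T\in\mathcal H_r$ has matrix rank $M$, (4) gives $u_i=x_io_i$ with $x_i\in D^r$ and $o_i$ orthogonal. The matrix $(x_1,\dots,x_r)$ is invertible over $D$, so we may assume that it is the identity. Comparing off-diagonal blocks gives $o_iDo_j^T=D$ for $i\ne j$. Hence $o_i\in Do_1$ and $o_1Do_1^T=D$, and the second frame is $D^ro_1$. A common nonzero element forces $o_1\in D$. □

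### 5.2 Gluing the faces

**Lemma 5.2.** *Let $L$ be $m$-exact of dimension $d_m(N)$. Then, in a suitable basis,*

$$L=g\mathcal H_{n+a}g^T,\qquad g=\begin{pmatrix}I_{Mn}&\Gamma\\0&\beta^T\end{pmatrix},\tag{15}$$

*where $\beta$ is an $Ma\times m$ matrix such that $Y\beta$ is nonzero and conformal for every nonzero $Y\in D^{n\times a}$.*

**Proof:** *Step 1: every regular face is generated by a frame.* The construction in Theorem 3.1 can start at any regular $A\in\partial L$. Since $\dim L=d_m(N)$, the proof of Theorem 4.1 shows that $p=1$, that the resulting list is optimal, and that all the dimension bounds are equalities. By the proof of Theorem 4.2, the list is the single item $(\delta,M,n)$.

Thus $E_A=\ker A$ has dimension $m$, and $L_A=\mathcal S(\mathcal U_A)$ for a frame $\mathcal U_A$ of rank $n$. In suitable coordinates as in Lemma 3.1, $\mathcal U_A=D^n\times\{0\}$ and $V=U^n$, where $U$ has a basis $\gamma_1,\dots,\gamma_a$ as a left vector space over $D$.

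*Step 2: pairs of faces.* For regular $A$ and $A'$, the codimension of $L_A\cap L_{A'}$ in $L_A$ is at most

$$\dim L-\dim L_{A'}=1+\delta an<h(n)-h(n-a-1).$$

The inequality holds because $n\ge(a+1)(a+2)/2$. By (14), $\mathcal U_A(E_{A'})$ has rank at least $n-a\ge2$.

*Step 3: triples of faces.* Fix a regular $A_0$ and use its coordinates from Step 1. Let $B'\in V$ have the entries $\gamma_1,\dots,\gamma_a$ in positions $1,\dots,a$, and zeros elsewhere. Let $B''$ have them in positions $a+1,\dots,2a$. By (7), for small $t\ne0$ there are regular $A'$ and $A''$ whose kernels $E'$ and $E''$ are the graphs of $-tB'+O(t^2)$ and $-tB''+O(t^2)$.

The kernel of $u\mapsto(u^TB',u^TB'')$ on $D^n$ has rank $n-2a$, and its dimension cannot increase under a small perturbation of the map. Fixing $t$ small, we obtain

$$\dim(L_A\cap L_{A'}\cap L_{A''})\le h(n-2a)$$

for $A=A_0$. By semicontinuity, this holds for all $A\in\partial L$ near $A_0$. Together with Step 2, it shows that $\mathcal U_A(E')$ and $\mathcal U_A(E'')$ have rank exactly $n-a$, that their intersection has rank $n-2a\ge1$, and that their sum is $\mathcal U_A$.

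*Step 4: compatible frames.* By (14) and Lemma 5.1, we can rotate $\mathcal U_{A''}$ and each $\mathcal U_A$ so that

$$\mathcal U_{A''}(E')=\mathcal U_{A'}(E''),\qquad \mathcal U_A(E')=\mathcal U_{A'}(E_A).$$

A further common rotation restores $\mathcal U_{A_0}=D^n\times\{0\}$. The frames $\mathcal U_A(E'')$ and $\mathcal U_{A''}(E_A)$ generate the same space, and both contain $\mathcal U_A(E'+E'')\ne\{0\}$. So they are equal, and

$$\mathcal U_A=\mathcal U_{A'}(E_A)+\mathcal U_{A''}(E_A)\subset\mathcal W:=\mathcal U_{A'}+\mathcal U_{A''}.\tag{16}$$

By Step 2, the right $D$-vector space $\mathcal W$ has rank $n+a'$ for some $a'\le a$. Extending the standard basis of $\mathcal U_{A_0}$, we can write $\mathcal W=gD^{n+a'}$ with $g$ in the block form of (15).

*Step 5: the frames fill an open subset of $\mathcal W$.* The ranks in (16) are constant, so $\mathcal U_A$ depends smoothly on $X$ when $A=A_0(X)$ as in Lemma 3.1. Hence

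$$\mathcal U_A=g\begin{pmatrix}I\\ Y^T\end{pmatrix}D^n$$

for a smooth function $Y=Y(X)\in D^{n\times a'}$ with $Y(0)=0$. The kernel $E_A$ is the orthogonal complement of the ranges of the elements of $\mathcal U_A$. It is therefore the graph of $-Y\beta+O(\|Y\|^2)$. Comparison with (7) shows that the derivative of $X\mapsto Y(X)\beta$ at zero has image $V$.

Since $\dim V=\delta an$, it follows that $a'=a$, that $Y\mapsto Y\beta$ is an isomorphism from $D^{n\times a}$ onto $V$, and that $X\mapsto Y(X)$ is a submersion at zero. The union of the frames $\mathcal U_A$ thus contains a nonempty open subset of $\mathcal W$. On that subset $ww^T\in L$. This is a polynomial condition, so it holds on all of $\mathcal W$, and $g\mathcal H_{n+a}g^T\subset L$.

Finally, $g\mathcal H_{n+a}g^T$ contains $L_{A_0}$. It contains a matrix with zero lower right block and any prescribed off-diagonal block $Y\beta\in V$. It also contains a matrix with lower right block $\beta^T\beta\ne0$. By Lemma 3.1(i), it equals $L$. □

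### 5.3 Completing the classification

**Proof of Theorem 5.1:** Let $L$ be as in (15). Since $L$ contains a positive definite matrix, $g$ has rank $N$. So $L$ is the restriction of $\mathcal H_{n+a}$ to the subspace

$$\Sigma=\mathrm{range}\,g^T=\{(y,\Gamma^Ty+\beta e):y\in\mathbb R^{Mn},\ e\in\mathbb R^m\},$$

which has codimension $Ma-m$.

**Case $m\neq5$.** It remains to check that every subspace $\Sigma$ of codimension $M-m$ gives a largest space. Every eigenspace of $H\in\mathcal H_{n+1}$ meets $\Sigma$ in dimension at least $m$. Hence restriction is injective on $\mathcal H_{n+1}$. Moreover, a singular positive semidefinite restriction comes from a singular positive semidefinite $H$, and so has corank at least $m$. The restricted space is thus $m$-exact, of dimension $h(n+1)=d_m(N)$.

**Case $m=5$.** Now $\Sigma$ has codimension 11. The space $\mathcal K$ of forms in $\mathcal H_{n+2}$ that vanish on $\Sigma$ has dimension $h(n+2)-d_5(N)=5$. Write its elements as

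$$H=\begin{pmatrix}C&Y\\Y^T&T\end{pmatrix},\qquad T\in\mathcal H_2.$$

Suppose that $T$ is semidefinite. Then $\beta^TT\beta=0$ gives $T\beta=0$, so $T=0$ by the property of $\beta$ in Lemma 5.2. Next $Y\beta=0$ gives $Y=0$, and finally $C=0$. Therefore a nonzero $H_1\in\mathcal K$ has an indefinite block $T_1$, with eight positive and eight negative eigenvalues.

The numbers of positive and of negative eigenvalues of $H_1$ are multiples of 8, and are at most 11 because $H_1$ vanishes on $\Sigma$. So $H_1$ has rank 16, and the Schur complement of $T_1$ in $H_1$ is zero. The change of variables $(y,z)\mapsto(y,z+T_1^{-1}Y_1^Ty)$ preserves $\mathcal H_{n+2}$ and alters only $\Gamma$ in the description of $\Sigma$. We may thus assume that $H_1=\mathrm{diag}(0,T_1)$.

Let $Z\subset\mathbb R^{16}$ be the projection of $\Sigma$ on the last 16 coordinates. The form $T_1$ vanishes on $Z$, so $\dim Z\le8$. Hence $\Sigma_0=\{y:(y,0)\in\Sigma\}$ has codimension at most 3 in $\mathbb R^{8n}$. For any $H\in\mathcal K$, the form $C$ vanishes on $\Sigma_0$, so $C=0$ by (4). The range of $Y\beta$ is orthogonal to $\Sigma_0$, so this conformal matrix with five columns has rank at most 3. It must vanish, and so $Y=0$.

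Thus a 5-dimensional subspace of the 6-dimensional space $\mathcal H_2$ vanishes on $Z$, and every form of $\mathcal H_2$ is scalar on $Z$. The block rows $x\in D^{1\times2}$ therefore restrict to conformal maps $Z\to\mathbb R^8$. These maps form an 8-dimensional space, because $Z\supset\mathrm{range}\,\beta$. Lemma A.1 gives $\dim Z\le5$, so $\Sigma=\mathbb R^{8n}\times\mathrm{range}\,\beta$. Consequently $L$ is congruent to the space (6) with the single summand $\mathcal H_n$ and $U=D^{1\times2}\beta$.

It remains to identify $U$. Choosing a quaternionic orthonormal basis of $U$, we write its elements as $e\mapsto xQ(e)$, where $Q(e)\in\mathbb H^{2\times2}$ is linear in $e$ and $Q(e)Q(e)^*=\|e\|^2I$. After a change of this basis, $Q(e_1)=I$ for the first standard basis vector. Then $Q(e_2),\dots,Q(e_5)$ are anticommuting skew-Hermitian square roots of $-I$.

The Clifford algebra with four such generators is isomorphic to the central simple real algebra $\mathbb H^{2\times2}$. By the Skolem–Noether theorem, any two such quadruples are conjugate by some $P$. The matrix $P^*P$ commutes with the generators, so it is scalar and $P$ can be taken unitary. In $PQP^*$, the left factor changes the basis of $U$, and the right factor is an orthogonal map of $\mathbb R^8$ that commutes with $D$. Hence $L$ is congruent to $\mathcal E_n$. □

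## A Technical Results

**Lemma A.1.** *If $4\mid k$ and $m\le k<3m/2$, then $\nu_4(m,k)=4$.*

**Proof:** Let $U$ be a space of conformal $k\times m$ matrices invariant under $D=D_{4,k}$, with $\dim U>4$. Choose isometries $b,c\in U$ with $c$ orthogonal to $Db$ in the trace inner product. Let $\eta$ run over the four standard quaternion units in $D$. By polarization, $S_\eta=b^T\eta c$ is skew-symmetric. The ranges of $b$ and $\eta c$ meet in dimension at least $2m-k$, so $\|S_\eta\|_F^2\ge2m-k$.

Put $K=cb^T$ and $\Phi(K)=\sum_\eta\eta K\eta$. Then $\|K\|_F^2=m$ and

$$\sum_\eta\|S_\eta\|_F^2=-\sum_\eta\mathrm{Tr}(S_\eta^2)=-\mathrm{Tr}(\Phi(K)K).$$

The conjugations by the three imaginary units are commuting orthogonal involutions of $\mathbb R^{k\times k}$, with joint eigenvalues $(\sigma,\sigma',\sigma\sigma')$, where $\sigma,\sigma'=\pm1$. On the corresponding eigenspace $\Phi$ acts as $1-\sigma-\sigma'-\sigma\sigma'=\pm2$. Hence $\|\Phi(K)\|_F=2\|K\|_F$. The Cauchy–Schwarz inequality now gives $4(2m-k)\le2m$, that is, $k\ge3m/2$. □

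The following values are classical; see [15]. We include their derivation for convenience.

**Lemma A.2.** *(i) $\nu_1(2,k)\le2\lfloor k/2\rfloor$.*

*(ii) Let $m\le s<4\lceil m/4\rceil$. Then $\nu_1(m,s)$ equals $s-m+1$, $2$ or $1$ when $m\equiv1$, $2$ or $3\pmod4$ respectively.*

**Proof:** (i) For even $k$ this is the bound $\nu_1\le k$. For odd $k$, the monomial $x^{k-1}y$ has an odd coefficient in $(x+y)^k$, and Theorem B.2 applies.

(ii) Write $m=4l+m'$ and $s=4l+s'$ with $1\le m'\le s'\le3$. Modulo 2, the terms of $(x+y)^s$ of degree at most 3 in $x$ are those of $y^{4l}(x+y)^{s'}$. Theorem B.2 gives $r\le s'$ for $m'=1$, $r\le2$ for $m'=2$, and $r\le1$ for $m'=3$. For $l=0$ these values are attained by all vectors of $\mathbb R^{s'}$, by complex multiplication, and by real multiplication. For $l>0$, take the direct sum with an $r$-dimensional subspace of $D_{4,4l}$, matching the norms. □

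## B Known Results

**Theorem B.1 (Wedderburn decomposition; see [14]).** *A real matrix algebra that contains $I$ and is closed under transposition is orthogonally similar to a direct sum of algebras, each consisting of all $q\times q$ block matrices with blocks in some $D_{\delta,k}$.*

**Theorem B.2 (Hopf–Stiefel; see [15, Chapter 12]).** *If there is an $r$-dimensional space of conformal $k\times m$ matrices, then $(x+y)^k=0$ in $\mathbb F_2[x,y]/(x^r,y^m)$.*
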